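\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EIF}{{\rm EIF}}
\newcommand{\dr}{\hat\theta_{\rm dr}}

\title{A Short Proof of the Efficiency Theorem for Placebo Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subjects whom an exposure cannot affect can be used to correct an observational study for unmeasured confounding. Ye, Chen and Zhang found the efficient influence function for this design and the asymptotic behavior of the resulting doubly robust estimator. This paper derives both results from one elementary identity, after writing the influence function as a weight times a residual. Applied under two distributions, the identity gives the change in the target parameter with no remainder, so that no score is decomposed and no nuisance function is differentiated. Applied to fitted values, it gives the bias of the estimator. An example shows that efficiency needs a consistency condition which the original statement leaves implicit.
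\end{abstract}

\section{Introduction}

In an observational study, exposed and unexposed subjects may differ in ways that the covariates do not record. A \emph{placebo sample}, on which the exposure is known to have no effect, offers a measurement of the resulting bias. \citet{ye2022} used it to identify an average treatment effect on the treated. Their main result has two parts: Theorem 1 gives the efficient influence function, and Theorem 2 gives the convergence rate, asymptotic normality and efficiency of a doubly robust estimator. Our numbering and comments refer to that preprint; the journal version is \citet{ye2025}.

How is such a result proved? Three routes are in use. The first factorizes the likelihood, differentiates each of four cell means along a submodel, and reassembles the conditional scores; the bias of the estimator then needs a separate calculation. This is the route of \citet{ye2022}, and of \citet{santanna2023} for the same functional in difference-in-differences. The second and shortest writes a von Mises expansion and shows that its remainder has derivative zero \citep{kennedy2022}. For linear functionals of a regression, the remainder is a product of a weight error and a regression error \citep{rotnitzky2021,chernozhukov2022}. One then controls both errors along the submodel and, for an effect on the treated, accounts for the denominator. The third deduces pathwise differentiability from Neyman orthogonality by a chain rule, which requires differentiable nuisance paths \citep{chen2026}.

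This article removes the remainder from the second route. We pair the weight of the \emph{perturbed} distribution with the residual of the \emph{true} one. The product has a correct weight under the former and a correct regression under the latter, so double robustness gives both of its expectations exactly. All that is left to check is that the weight is continuous along the submodel; the perturbed regression never has to be examined. The same product form reduces the bias of the estimator to one inner product, and no theorem on $Z$-estimators is needed.

Several ingredients are known. A weight times a residual is the form of the estimating function of \citet{robinson1988}, and of the panel estimator of \citet{santanna2020}. Lemma \ref{lem:key} is an instance of the Riesz representer and mixed bias identities of \citet{chernozhukov2022} and \citet{rotnitzky2021}, and the split into an empirical process term and a bias term is standard \citep{kennedy2022}. Following \citet{robins2001}, \citet{ying2024} evaluates a doubly robust function under two laws that share the target and one nuisance function; here the two laws need share neither. Identities without remainder for linear parameters in convex models appear in \citet{vanderlaan1995}. None of these results is assumed below.

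\section{Methods}

\subsection{Nonparametric identification}

We observe $n$ independent copies of $O=(Y,A,S,X)$ with law $P$. Here $A$ is a binary exposure, $X$ holds the covariates, $S=0$ marks the placebo sample and $S=1$ the primary sample. The potential outcomes are integrable, and $Y=AY^{(1)}+(1-A)Y^{(0)}$. Put $D=SA$ and $Z=(S,A,X)$. The target is
\[
\theta_0=E\{Y^{(1)}-Y^{(0)}\mid D=1\}.
\]
For a function $h(s,a,x)$, define the double difference
\[
\Delta h(x)=h(1,1,x)-h(1,0,x)-h(0,1,x)+h(0,0,x),
\]
and call $h$ \emph{additive} if $\Delta h=0$. Let $\mu_Y(Z)=E(Y\mid Z)$, $\pi_S(X)=P(S=1\mid X)$, $\pi_A(X,S)=P(A=1\mid X,S)$ and $\lambda=E(D)$. In this notation the assumptions of \citet{ye2022} read as follows.

\begin{assumption}[Placebo sample]\label{a:placebo}
$Y^{(1)}=Y^{(0)}$ almost surely on $\{S=0\}$.
\end{assumption}

\begin{assumption}[Additive equi-confounding]\label{a:equi}
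The function $h_0(Z)=E\{Y^{(0)}\mid Z\}$ satisfies $\Delta h_0(X)=0$ almost surely.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
There is an $\epsilon>0$ such that $\lambda$, $1-\pi_S(X)$, $\pi_A(X,0)$, $1-\pi_A(X,0)$ and $1-\pi_A(X,1)$ all exceed $\epsilon$ almost surely.
\end{assumption}

We fix versions for which these bounds hold at every $x$. Write $p_{sa}(X)=P(S=s,A=a\mid X)$, so that $p_{11}(X)=\pi_S(X)\pi_A(X,1)$. The argument uses two functions of $Z$, a signed weight and a modified regression:
\begin{align}
w&=SA-S(1-A)\frac{\pi_A(X,1)}{1-\pi_A(X,1)}
-\frac{(1-S)\,p_{11}(X)}{1-\pi_S(X)}
\left\{\frac{A}{\pi_A(X,0)}-\frac{1-A}{1-\pi_A(X,0)}\right\},\label{eq:w}\\
m&=\mu_Y-D\,\Delta\mu_Y.\nonumber
\end{align}
The weight is bounded by $\epsilon^{-2}$, equals $1$ when $D=1$, and satisfies
\begin{equation}\label{eq:cell}
p_{sa}(x)\,w(s,a,x)=(-1)^{s+a}p_{11}(x).
\end{equation}
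The function $m$ is additive and equals $\mu_Y$ when $D=0$.

The nonparametric model $\mathcal M$ consists of all laws of $O$ that have $E|Y|<\infty$ and satisfy Assumption \ref{a:pos}. On $\mathcal M$ define $\theta(P)=E\{\Delta\mu_Y(X)\mid D=1\}$.

\begin{lemma}\label{lem:key}
Let $P\in\mathcal M$ and let $h(Z)$ be integrable. Then $D\,\Delta h$ is integrable and
\begin{equation}\label{eq:balance}
E(wh)=E(D\,\Delta h).
\end{equation}
If $h$ is also additive, and $v(Z)$ is bounded and equals $1$ when $D=1$, then for every real $\theta$,
\begin{equation}\label{eq:key}
E\{v\,(Y-h-\theta D)\}=\lambda\{\theta(P)-\theta\}+E\{(v-w)(\mu_Y-h)\}.
\end{equation}
\end{lemma}

The last term of \eqref{eq:key} vanishes if $v=w$. It also vanishes if $h=m$, because then its first factor is zero when $D=1$ and its second is zero when $D=0$. This is double robustness. The lemma also gives both identification formulas of \citet{ye2022}.

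\begin{proposition}\label{prop:id}
Under Assumptions \ref{a:placebo}--\ref{a:pos}, $\theta_0=\theta(P)=E(wY)/\lambda$.
\end{proposition}

The proofs are collected in Supplement \S\ref{sec:proofs}.

\subsection{Estimation and semiparametric inference}

Write $Pf=\int f\,dP$, with $f$ held fixed if it depends on the data. Let $P_n$ be the empirical measure and $\|\cdot\|_2$ the $L_2(P)$ norm, summed over components for a vector. For any value of the nuisance parameter $\eta=(\mu_Y,\pi_A,\pi_S,\lambda)$, compute $w$ and $m$ from $\eta$ and set
\begin{equation}\label{eq:eif}
\EIF(O;\theta,\eta)=w\,(Y-m-\theta D)/\lambda .
\end{equation}
Separating $D=1$ from $D=0$ turns this into
\[
\frac{D}{\lambda}\{Y-\mu_Y(1,0,X)-\mu_Y(0,1,X)+\mu_Y(0,0,X)-\theta\}
+\frac{(1-D)\,w}{\lambda}\{Y-\mu_Y(Z)\},
\]
which by \eqref{eq:w} is the four-term expression of \citet{ye2022}. Let $\eta_0$ be the true value and $\varphi=\EIF(\cdot\,;\theta_0,\eta_0)$. As the original statements presuppose, $\|\varphi\|_2$ and the $L_2$ errors of the nuisance estimators are taken to be finite.

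\begin{theorem}\label{thm:eif}
Under Assumptions \ref{a:placebo}--\ref{a:pos}, $\varphi$ is the efficient influence function of the target parameter in the nonparametric model.
\end{theorem}

The reason is an exact formula. Let $r=Y-m-\theta(P)D$ be the residual under $P$, and let $w_Q$ and $\lambda_Q$ belong to another law $Q\in\mathcal M$ under which $r$ is integrable. Two uses of \eqref{eq:key} will give
\begin{equation}\label{eq:secant}
\theta(Q)-\theta(P)=(Q-P)(w_Q\,r)/\lambda_Q ,
\end{equation}
and $w_Q\,r/\lambda_Q$ approaches $\varphi$ as $Q$ approaches $P$.

Now let $\hat\eta=(\hat\mu_Y,\hat\pi_A,\hat\pi_S,\hat\lambda)$, where $\hat\pi_A$ and $\hat\pi_S$ take values in $[0,1]$ and $\hat\lambda=P_nD$. The doubly robust estimator $\dr$ is the root in $\theta$ of $P_n\EIF(\cdot\,;\theta,\hat\eta)=0$.

\begin{assumption}\label{a:est}
(a) $\|\hat\eta-\bar\eta\|_2\to0$ in probability for a fixed $\bar\eta=(\bar\mu_Y,\bar\pi_A,\bar\pi_S,\lambda)$.
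(b) The functions $\hat\pi_A$ and $\hat\pi_S$ obey the bounds of Assumption \ref{a:pos}, with $\epsilon$ decreased if necessary.
(c) The functions $\EIF(\cdot\,;\theta,\eta)$, for $(\theta,\eta)$ in a neighborhood of $(\theta_0,\bar\eta)$ in the parameter space, form a Donsker class, and they converge in $L_2(P)$ to $\bar\varphi=\EIF(\cdot\,;\theta_0,\bar\eta)$ as $(\theta,\eta)\to(\theta_0,\bar\eta)$.
\end{assumption}

This is Assumption 4 of \citet{ye2022} with two requirements dropped: that $\dr$ be consistent, and that either $\bar\mu_Y$ or $(\bar\pi_A,\bar\pi_S)$ be correct.

\begin{theorem}\label{thm:asy}
Let $R_n=(\|\hat\pi_A-\pi_A\|_2+\|\hat\pi_S-\pi_S\|_2)\,\|\hat\mu_Y-\mu_Y\|_2$. Under Assumptions \ref{a:placebo}--\ref{a:est},
\[
\dr-\theta_0=O_P(n^{-1/2}+R_n).
\]
If also $R_n=o_P(n^{-1/2})$, then
\[
\sqrt n\,(\dr-\theta_0)=\sqrt n\,P_n\bar\varphi+o_P(1)\xrightarrow{d}N(0,P\bar\varphi^2),
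\]
and $\dr$ is semiparametric efficient if and only if $\bar\varphi=\varphi$ almost surely. In particular it is then efficient, with limit $N(0,P\varphi^2)$, when $\bar\eta=\eta_0$.
\end{theorem}

If either $\bar\mu_Y$ or $(\bar\pi_A,\bar\pi_S)$ is correct, then $R_n=o_P(1)$, so consistency of $\dr$ is a conclusion. The condition $\bar\eta=\eta_0$ is absent from the printed Theorem 2 of \citet{ye2022}, although their discussion of it assumes consistent nuisance estimators. When $R_n=o_P(n^{-1/2})$, the condition holds automatically unless one factor of $R_n$ is itself $o_P(n^{-1/2})$, since $\bar\eta\ne\eta_0$ keeps the other factor away from zero. The next section shows that the printed limit can fail in that exceptional case.

\section{Example: Known propensity scores}

Let $X$ be constant, let $S$ and $A$ be independent fair coins, and let $Y^{(0)}=Y^{(1)}=Y$ be standard normal and independent of $(S,A)$. Then $\theta_0=0$, $\lambda=1/4$, $w=(-1)^{S+A}$ and $\varphi=4wY$, so the efficiency bound is $16$.

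Use the true scores $\hat\pi_A=\hat\pi_S=1/2$ and the wrong regression $\hat\mu_Y(s,a,x)=s$. Then $R_n=0$ and $\dr=P_n\{w(Y-S)\}/P_nD$. The variable $w(Y-S)$ has mean $0$ and variance $3/2$, so $\sqrt n\,\dr\xrightarrow{d}N(0,24)$.

All four assumptions hold here, as do the two requirements that we dropped. For Assumption \ref{a:est}(c), the functions are linear combinations of the four cell indicators and their products with $Y$, with coefficients that are bounded and continuous near $(\theta_0,\bar\eta)$. The product rate alone therefore does not give efficiency.

\newpage
\begin{center}
{\bfseries\Large Supplement to ``A Short Proof of the Efficiency Theorem\\ for Placebo Samples''}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section \ref{sec:detail} records the definitions and the two textbook facts that we use. Section \ref{sec:proofs} gives the complete proofs. Section \ref{sec:general}, which the proofs do not need, treats a wider class of submodels.

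\section{Additional detail}\label{sec:detail}

As usual for a nonparametric model, we use the submodels $dP_t=(1+tg)\,dP$ with $g$ bounded and $Pg=0$ \citep[\S25.3]{vdv}. Their scores $g$ are dense among the mean-zero functions in $L_2(P)$. Hence at most one mean-zero $\varphi\in L_2(P)$ satisfies $\{\theta(P_t)-\theta(P)\}/t\to P(\varphi g)$ for all such $g$, and this function is the efficient influence function. An estimator is efficient if it is regular with limit law $N(0,P\varphi^2)$.

\begin{itemize}
\item[(F1)] If $\hat f$ lies in a fixed Donsker class with probability tending to one, and $\|\hat f-f\|_2=o_P(1)$ for some $f\in L_2(P)$, then $(P_n-P)(\hat f-f)=o_P(n^{-1/2})$ \citep[Lemma 19.24]{vdv}.
\item[(F2)] If $\varphi$ is the efficient influence function, an estimator $T_n$ is efficient if and only if $T_n-\theta(P)=P_n\varphi+o_P(n^{-1/2})$ \citep[Lemma 25.23]{vdv}.
\end{itemize}

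Assumptions \ref{a:placebo} and \ref{a:equi} do not shrink $\mathcal M$: any law in $\mathcal M$ satisfies them with $Y^{(1)}=Y$ and $Y^{(0)}=Y-D\,\Delta\mu_Y$, for which $h_0=m$.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:key}}

Conditioning on $X$ and using \eqref{eq:cell},
\[
E(wh)=E\Big\{p_{11}(X)\sum_{s,a}(-1)^{s+a}h(s,a,X)\Big\}=E(D\,\Delta h).
\]
All terms are integrable, since the same calculation gives $E\{D\sum_{s,a}|h(s,a,X)|\}=E|wh|<\infty$. This proves \eqref{eq:balance}.

Since $vD=D$, conditioning on $Z$ shows that the left side of \eqref{eq:key} is $E\{v(\mu_Y-h)\}-\lambda\theta$. Write $v=w+(v-w)$. By \eqref{eq:balance} and $\Delta h=0$, we have $E\{w(\mu_Y-h)\}=E(D\,\Delta\mu_Y)=\lambda\theta(P)$, and \eqref{eq:key} follows. \qed

\subsection{Proof of Proposition \ref{prop:id}}

Assumption \ref{a:placebo} gives $Y=Y^{(0)}+D\{Y^{(1)}-Y^{(0)}\}$. Assumption \ref{a:equi} and \eqref{eq:balance} give $E\{wY^{(0)}\}=E(wh_0)=0$. As $wD=D$, we get $E(wY)=\lambda\theta_0$. Also $E(wY)=E(w\mu_Y)=\lambda\theta(P)$ by \eqref{eq:balance}. \qed

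\subsection{Proof of Theorem \ref{thm:eif}}

Apply \eqref{eq:key} with $v=w_Q$, $h=m$ and $\theta=\theta(P)$, first under $Q$ and then under $P$. The last term vanishes both times, because the weight is correct under $Q$ and the regression is correct under $P$. Thus
\[
Q(w_Q\,r)=\lambda_Q\{\theta(Q)-\theta(P)\},\qquad P(w_Q\,r)=0 .
\]
Subtracting gives \eqref{eq:secant}, and taking $Q=P$ gives $P\varphi=0$.

Let $dP_t=(1+tg)\,dP$ with $\delta=|t|\sup|g|<1$, and put $\kappa=(1+\delta)/(1-\delta)$. By Bayes' rule, passing from $P$ to $P_t$ multiplies each probability, conditional or not, by a factor in $[\kappa^{-1},\kappa]$. Hence $P_t\in\mathcal M$. By \eqref{eq:cell}, its weight $w_t$ is $w$ times a factor in $[\kappa^{-2},\kappa^2]$, so $w_t\to w$ in $L_\infty(P)$ as $t\to0$. Likewise $\lambda_t=P_tD\to\lambda$. Since $r$ is integrable under $P$, and so under $P_t$, \eqref{eq:secant} yields
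\[
\frac{\theta(P_t)-\theta(P)}{t}=\frac{P(g\,w_t\,r)}{\lambda_t}\longrightarrow\frac{P(g\,w\,r)}{\lambda}=P(g\varphi).
\]
So $\varphi$ is the efficient influence function. \qed

\subsection{Proof of Theorem \ref{thm:asy}}

Work on the event $\hat\lambda>\epsilon$, whose probability tends to one. Let $\hat w$, $\hat m$ and $\hat p_{11}$ be computed from $\hat\eta$, and put $\hat\varphi=\EIF(\cdot\,;\theta_0,\hat\eta)$. Since $\hat wD=D$ and $P_nD=\hat\lambda$, the estimating equation is linear in $\theta$ with slope $-1$. Therefore
\begin{equation}\label{eq:expand}
\dr-\theta_0=P_n\hat\varphi=(P_n-P)\bar\varphi+P\hat\varphi+o_P(n^{-1/2}),
\end{equation}
where the second equality is (F1), which applies by Assumption \ref{a:est}(a) and (c).

Apply \eqref{eq:key} with $v=\hat w$, $h=\hat m$ and $\theta=\theta_0$. Because $\hat w=w$ when $D=1$ and $\hat m=\hat\mu_Y$ when $D=0$,
\begin{equation}\label{eq:bias}
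\hat\lambda\,|P\hat\varphi|=|P\{(\hat w-w)(\mu_Y-\hat\mu_Y)\}|\le\|\hat w-w\|_2\,\|\hat\mu_Y-\mu_Y\|_2 .
\end{equation}

It remains to bound the weight error by the propensity score errors. In each cell of $(S,A)$, \eqref{eq:w} is a rational function of the triple $(p_{11}(X),\pi_S(X),\pi_A(X,S))\in[0,1]^3$. On the segment from the true triple to the fitted one, each factor in a denominator is at least $\epsilon$, so the partial derivatives are bounded by $\epsilon^{-3}$. Hence
\[
\|\hat w-w\|_2\le\epsilon^{-3}\big(\|\hat p_{11}-p_{11}\|_2+\|\hat\pi_S-\pi_S\|_2+\|\hat\pi_A-\pi_A\|_2\big).
\]
The first norm on the right is at most the sum of the other two. Indeed, with the fitted functions held fixed,
\[
\hat p_{11}-p_{11}=\hat\pi_A(X,1)(\hat\pi_S-\pi_S)+E\{S(\hat\pi_A-\pi_A)(X,S)\mid X\},
\]
and conditional expectation is a contraction in $L_2(P)$. So \eqref{eq:bias} gives $|P\hat\varphi|\le2\epsilon^{-4}R_n$.

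The rate now follows from \eqref{eq:expand} and the central limit theorem. If $R_n=o_P(n^{-1/2})$, then $P\hat\varphi=o_P(n^{-1/2})$, and $P\bar\varphi=0$ because $\|\hat\varphi-\bar\varphi\|_2=o_P(1)$. Then \eqref{eq:expand} is the stated expansion, and the normal limit follows. By Theorem \ref{thm:eif} and (F2), $\dr$ is efficient exactly when $\sqrt n\,P_n(\bar\varphi-\varphi)=o_P(1)$. By the central limit theorem, this holds exactly when $\bar\varphi=\varphi$ almost surely. \qed

\section{Other submodels}\label{sec:general}

Formula \eqref{eq:secant} gives the same derivative along submodels with unbounded scores. Let $P_t\in\mathcal M$ have densities $q_t^2$ with respect to a measure $\nu$, with $P_0=P$ and $(q_t-q_0)/t\to gq_0/2$ in $L_2(\nu)$. Suppose that Assumption \ref{a:pos} holds with a common $\epsilon$ and that $\sup_tP_tr^2<\infty$.

Take $h=\operatorname{sign}(w_t-w)$ and use \eqref{eq:balance} under both $P$ and $P_t$. This gives
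\[
P|w_t-w|=(P_t-P)(D\,\Delta h-w_th)\longrightarrow0,
\]
since the integrand is bounded by $4+\epsilon^{-2}$ and $P_t\to P$ in total variation. By \eqref{eq:secant},
\[
\lambda_t\,\frac{\theta(P_t)-\theta(P)}{t}=\int w_t\,r\,(q_t+q_0)\,\frac{q_t-q_0}{t}\,d\nu
=\int w_t\,r\,(q_t+q_0)\,\frac{gq_0}{2}\,d\nu+o(1),
\]
because $w_tr(q_t+q_0)$ is bounded in $L_2(\nu)$. Every sequence $t\to0$ has a subsequence along which this function converges to $2wrq_0$ almost everywhere on $\{q_0>0\}$. A bounded sequence in $L_2$ that converges almost everywhere also converges weakly. The last integral therefore tends to $P(gwr)$, and the derivative is again $P(g\varphi)$.

\end{document}
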